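\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\sech}{sech}
\renewcommand{\tilde}{\widetilde}
\renewcommand{\hat}{\widehat}
\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title{Model Reduction with Pointwise A Priori Error Bounds for Stable LTI Systems with Nonzero Initial Value}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Schr\"oder and Voigt reduce asymptotically stable linear systems with nonzero initial value by applying balanced truncation after an exponentially decaying shift of the state. They bound the energy of the error by the truncated Hankel singular values. We ask whether the same values bound the error at every instant. For inputs of bounded variation we prove that they do, with the factor $3+\frac2\pi\ln(4r+1)$ at reduced order $r$, under the usual gap condition of balanced truncation. The factor is sharp up to an additive constant. The result also covers the constant shift and the step response of standard balanced truncation. We then construct a different reduced model, of no larger order, for which the factor is an absolute constant. It rests on a variant of Hankel norm approximation whose error is concentrated on a bounded number of octaves per truncated state. The construction also yields an energy bound that is free of the decay rate of the shift. For the free response of scalar state-space symmetric systems, this bound matches the best possible error up to an absolute factor. The constants that we obtain for the new construction are large.
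\end{abstract}

\section{Introduction}
Let an asymptotically stable linear time invariant (LTI) system
\begin{equation}\label{eq:LTI}
 \dot x(t)=Ax(t)+Bu(t),\quad x(0)=X_0z_0,\qquad y(t)=Cx(t)+Du(t)
\end{equation}
be given, with $A\in\R^{n\times n}$, $B\in\R^{n\times m}$, $C\in\R^{p\times n}$, $D\in\R^{p\times m}$, and $X_0\in\R^{n\times q}$. For $\alpha\ge0$ and $\gamma>0$, the function $x(t)-X_0z_0\e^{-\alpha t}$ starts at zero and is the state of the system
\begin{equation}\label{eq:shifted}
 G_{\alpha,\gamma}:=\left[A,\begin{bmatrix}B&\gamma^{-1}(A+\alpha I)X_0\end{bmatrix},C\right]
 \quad\text{with input}\quad
 \tilde u(t):=\begin{bmatrix}u(t)\\ \gamma\e^{-\alpha t}z_0\end{bmatrix}.
\end{equation}
Each approximation $[A_r,\tilde B_r,C_r]$ of $G_{\alpha,\gamma}$ of order $r$ therefore defines a \emph{shifted} reduced order model (ROM)
\begin{equation}\label{eq:ROM}
 \dot x_r(t)=A_rx_r(t)+\tilde B_r\tilde u(t),\quad x_r(0)=0,\qquad
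 y_r(t)=C_rx_r(t)+Du(t)+CX_0z_0\e^{-\alpha t}.
\end{equation}
Let $\eta_1\ge\dots\ge\eta_n$ be the Hankel singular values of $G_{\alpha,\gamma}$. Schr\"oder and Voigt~\cite{SV} use balanced truncation with $\alpha>0$ and $\gamma=\beta\sqrt{2\alpha}$. If $\eta_r>\eta_{r+1}$, they obtain
\begin{equation}\label{eq:SV}
 \|y-y_r\|_{\LL_2}\le2(\eta_{r+1}+\dots+\eta_n)\big(\|u\|_{\LL_2}+\beta\|z_0\|_2\big).
\end{equation}
They also tabulate the largest deviation $\|y-y_r\|_{\LL_\infty}:=\sup_{t\ge0}\|y(t)-y_r(t)\|_2$, but do not bound it. For $\alpha=0$ they point out that no bound like~\eqref{eq:SV} is available. So it is natural to ask: \emph{do the truncated values $\eta_i$ control the error pointwise in time?}

We answer this for right-continuous inputs of bounded variation, such as steps and the rectangular pulses used in~\cite{SV}. Let $\|u\|_{\rm V}$ be the sum of $\|u(0)\|_2$ and the total variation of $u$ on $[0,\infty)$. For all $\alpha\ge0$, balanced truncation with $\eta_r>\eta_{r+1}$ satisfies
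\begin{equation}\label{eq:point}
 \|y-y_r\|_{\LL_\infty}\le\kappa_r(\eta_{r+1}+\dots+\eta_n)\big(\|u\|_{\rm V}+\gamma\|z_0\|_2\big),
 \qquad \kappa_r:=3+\tfrac2\pi\ln(4r+1),
\end{equation}
and the smallest factor that is valid for all systems is $\frac2\pi\ln r+O(1)$. However, the logarithm is caused by the method. There is always another stable shifted ROM of order at most $r$ that satisfies~\eqref{eq:point} with an absolute constant in place of $\kappa_r$.

The construction of that ROM also removes $\alpha$ from the energy bound. For $\beta>0$, let $\mu_1\ge\dots\ge\mu_n$ be the Hankel singular values of
\begin{equation}\label{eq:half}
 G_*:=\left[A,\begin{bmatrix}B&\beta^{-1}(-A)^{1/2}X_0\end{bmatrix},C\right],
\end{equation}
where the principal square root is taken. We obtain a stable ROM of order at most $r$, of the same form as~\eqref{eq:LTI}, with
\begin{equation}\label{eq:free}
 \|y-y_r\|_{\LL_2}\le c_1(\mu_{r+1}+\dots+\mu_n)\|u\|_{\LL_2}
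 +c_2\,\beta\,(\mu_{r+1}^2+\dots+\mu_n^2)^{1/2}\|z_0\|_2
\end{equation}
for absolute constants $c_1,c_2$. The factor $\kappa_r$ is below $7$ for $r\le100$. In contrast, our absolute constants lie between $2000$ and $10^4$, so the bounds involving them are of a structural nature.

After reviewing earlier work, we prove~\eqref{eq:point} and its sharpness. Then we construct the new ROMs. Finally, we compare~\eqref{eq:free} with~\eqref{eq:SV} and with the best possible error.

\section{State of the Art}\label{sec:sota}
This section collects the known bounds and the facts that we use. We identify a real system $G=[A,B,C]$ with its transfer function $C(sI-A)^{-1}B$ and call it \emph{stable} if $A$ is asymptotically stable. Its impulse response is $h_G(t)=C\e^{At}B$, and its Hankel operator on $\LL_2(0,\infty)$ is $(H_Gv)(t)=\int_0^\infty h_G(t+\xi)v(\xi)\dd\xi$. The Hankel singular values $\sigma_i(G):=\sigma_i(H_G)$ are ordered decreasingly and continued by zeros. We write $\|\Phi\|_\infty:=\sup_{\omega\in\R}\|\Phi(\ii\omega)\|_2$.

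\paragraph{Balanced truncation (BT)} of a stable system $G$ with $\sigma_r(G)>\sigma_{r+1}(G)$ gives a stable system $G_r$ of order $r$ with
\begin{equation}\label{eq:BT}
 \|G-G_r\|_\infty\le2\sum_{i>r}\sigma_i(G),
\end{equation}
see~\cite{Enn84,Glo84}. We also need the case $r=0$, that is, $\|G\|_\infty\le2\sum_i\sigma_i(G)$, which holds for complex coefficients as well.

\paragraph{The shift methods TrlBT~\cite{BBF14} and jShiftBT~\cite{SV}} both apply BT to~\eqref{eq:shifted}. The first one, due to Baur, Benner, and Feng, is the case $\alpha=0$ and $\gamma=q=z_0=1$. The second one is the case $\gamma=\beta\sqrt{2\alpha}$, where $\alpha$ is tuned by a heuristic or by sampling and local optimization. If $-\alpha$ is not an eigenvalue of $A_r$, then~\eqref{eq:ROM} is rewritten in~\cite{SV} with a nonzero reduced initial value. This does not change $y_r$.

\paragraph{Other energy bounds} for nonzero initial values are due to Heinkenschloss, Reis, and Antoulas~\cite{HRA11}, to Beattie, Gugercin, and Mehrmann~\cite{BGM17}, and to Liljegren-Sailer~\cite{Lil22}. All of them involve data of the ROM. For $B=0$ and $q=1$ the problem is one of $\HH_2$ approximation. For scalar systems, Baratchart, Chevillard, and Qian~\cite{BCQ16} bound the best $\HH_2$ error from below by Hankel singular values, with factors that depend on the order and on the singular vectors.

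\paragraph{Pointwise bounds} follow from $\LL_1$ estimates for the impulse response of the error, see Glover, Curtain, and Partington~\cite{GCP88} and Lam and Anderson~\cite{LA92}. In the form used by Tran et al.~\cite[Theorem~3]{TNXJ16}, each component of the BT error for $z_0=0$ is at most $2\sum_{i>r}(2i-1)\sigma_i(G)\|u\|_{\LL_\infty}$. This admits all bounded inputs, but every truncated value carries a factor of at least $4r+2$. The initial value is handled in~\cite{TNXJ16} by Lyapunov functions of the error system. We are not aware of an earlier a priori bound of the form~\eqref{eq:point} whose factor grows less than linearly in $r$, even for the step response of standard BT.

\paragraph{Hankel norm approximation} is our main tool. A proper rational function $\Phi$ is a \emph{symbol} of a stable system $G$ if $\Phi-G$ has no poles in the closed left half-plane. In that case $\|H_G\|\le\|\Phi\|_\infty$. We use the theorem of Adamjan, Arov, and Krein~\cite{AAK71} in Glover's form~\cite[Sections~6--7]{Glo84}:
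\begin{itemize}
\item[(H)] If $G$ is stable of McMillan degree $n>k\ge0$, then there are a stable system $G_k$ of order at most $k$ and a real symbol $\Phi$ of $G-G_k$ such that $\|\Phi\|_\infty\le\sigma_{k+1}(G)$ and the antistable part of $\Phi$ has McMillan degree at most $n-k-1$.
\end{itemize}
Latham and Anderson~\cite{LA85} showed how to include a prescribed frequency weight in this method. We use their device. Our contribution is to choose the weights so that the Hankel singular value that determines the error grows by a bounded factor only.

\section{Pointwise Error of Shifted Balanced Truncation}
Let $E:=G_{\alpha,\gamma}-[A_r,\tilde B_r,C_r]$. The error of the ROM~\eqref{eq:ROM} is the convolution $y-y_r=h_E*\tilde u$. For $a\ge0$ define
\[
 S_a(t):=\int_0^th_E(t-\xi)\e^{-a\xi}\dd\xi .
\]
We write $u(t)=\int_{[0,t]}\mathrm{d}u$, where the measure $\mathrm{d}u$ includes the initial jump. Then Fubini's theorem gives
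\begin{equation}\label{eq:superpos}
 \|y-y_r\|_{\LL_\infty}\le\sup_{t\ge0}\|S_0(t)\|_2\,\|u\|_{\rm V}+\sup_{t\ge0}\|S_\alpha(t)\|_2\,\gamma\|z_0\|_2 .
\end{equation}

\subsection{The A Priori Bound}
To estimate $S_a$ we write the input, up to a small remainder, as a convolution square. This is Landau's device for partial sums of bounded power series~\cite{Lan13}. The remainder is controlled by a decay estimate of a type known from~\cite{GCP88}.

\begin{theorem}\label{thm:upper}
Let~\eqref{eq:LTI} be asymptotically stable, $\alpha\ge0$, $\gamma>0$, and $\eta_r>\eta_{r+1}$. Then the ROM~\eqref{eq:ROM} obtained by BT of $G_{\alpha,\gamma}$ satisfies~\eqref{eq:point} for all $z_0$ and all $u$ of bounded variation.
\end{theorem}
\begin{proof}
Put $\tau:=\sum_{i>r}\eta_i$. By~\eqref{eq:superpos} it suffices to show $|w^\T S_a(t)v|\le\kappa_r\tau$ for all $a\ge0$, $t>0$, and real unit vectors $v,w$. Let $h:=w^\T h_Ev$, and let $H$ be the corresponding scalar Hankel operator.

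\emph{Step 1: Decay of $h$.} By~\eqref{eq:BT} we have $\sigma_i(E)\le\|E\|_\infty\le2\tau$. The Hankel operator of the reduced system has rank at most $r$, so $\sigma_{i+r}(E)\le\eta_i$. Using the first estimate for the first $2r$ values and the second one for the others, we get $\sum_i\sigma_i(H)\le(4r+1)\tau$.

For $t>0$, let $J$ be the contraction given by $(J\varphi)(\xi)=\varphi(t-\xi)$ for $\xi\le t$ and $(J\varphi)(\xi)=0$ for $\xi>t$. The finite rank operator $HJ$ has the kernel $h(\xi+t-\xi')\mathbf 1_{[0,t]}(\xi')$, and hence the trace $t\,h(t)$. Therefore
\begin{equation}\label{eq:decay}
 |h(t)|\le(4r+1)\tau/t\quad\text{for all }t>0.
\end{equation}

\emph{Step 2: A convolution square.} Let $N:=2r+1$, $\delta:=t/N$, and $\lambda_j:=4^{-j}\binom{2j}{j}$. These are the Taylor coefficients of $(1-z)^{-1/2}$, so $\sum_{i+j=l}\lambda_i\lambda_j=1$ for all $l\ge0$. Define
\[
 k(\xi):=\delta^{-1/2}\lambda_j\e^{-a\xi}\quad\text{for }j\delta\le\xi<(j+1)\delta,\quad j=0,\dots,N-1,
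\]
and $k:=0$ elsewhere. On $[0,t]$ the function $\e^{a\xi}(k*k)(\xi)$ is piecewise linear, with value $0$ at $0$ and value $1$ at $\delta,2\delta,\dots,N\delta$. Thus $(k*k)(\xi)=\min\{1,\xi/\delta\}\,\e^{-a\xi}$ on $[0,t]$. Wallis' inequality $\lambda_j^2\le1/(\pi j)$ and the convexity of $1/x$ yield
\[
 \|k\|_{\LL_2}^2\le1+\frac1\pi\sum_{j=1}^{2r}\frac1j\le1+\frac1\pi\int_{1/2}^{2r+1/2}\frac{\mathrm{d}x}{x}=1+\frac1\pi\ln(4r+1).
\]
By the Cauchy--Schwarz inequality,
\[
 |(h*k*k)(t)|\le\|h*k\|_{\LL_2}\|k\|_{\LL_2}\le2\tau\|k\|_{\LL_2}^2\le(\kappa_r-1)\tau .
\]

\emph{Step 3: The remainder.} By~\eqref{eq:decay} and the substitution $x=1-\xi/\delta$,
\[
 |w^\T S_a(t)v-(h*k*k)(t)|\le\int_0^\delta|h(t-\xi)|\Big(1-\frac\xi\delta\Big)\dd\xi
 \le(4r+1)\tau\int_0^1\frac{x}{2r+x}\dd x\le\tau .
\]
The last step is Jensen's inequality for the concave integrand. Adding the two estimates completes the proof.
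\end{proof}

\begin{remark}
For $\alpha=0$, Theorem~\ref{thm:upper} is an a priori bound for \textbf{TrlBT} on the infinite time horizon. For $X_0=0$ it bounds the step response error of standard BT. It also applies to each of the two subsystems of the separate projection method in~\cite{SV}.
\end{remark}

\subsection{Sharpness of the Bound}
The logarithm builds up when many octaves of the error arrive in phase at the same instant. We show that BT can produce such an error by truncating a single state.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c_0$ with the following property. For all $r\ge1$, $\alpha\ge0$, and $\gamma>0$ there is an asymptotically stable system~\eqref{eq:LTI} with $n=r+1$, $p=q=1$, $B=0$, and $\eta_r>\eta_{r+1}>0$, for which the ROM of Theorem~\ref{thm:upper} satisfies
\[
 \|y-y_r\|_{\LL_\infty}\ge\big(\tfrac2\pi\ln r-c_0\big)\,\eta_{r+1}\,\gamma|z_0| .
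\]
\end{theorem}
\begin{proof}
Replacing a system $[A,b,c]$ by $[\rho A,\sqrt\rho\,b,\sqrt\rho\,c]$ with $\rho>0$ rescales time and preserves both Gramians. So we may assume $\alpha\in\{0,1\}$. By enlarging $c_0$ we may also assume $r\ge4$. All constants implied by $O(\cdot)$ are absolute.

\emph{Step 1: An all-pass function.} Write $r=2M+\iota$ with $\iota\in\{0,1\}$, put $\omega_j:=j+\frac18$, and define
\[
 Z(s):=\frac\iota s+\frac2\pi\sum_{j=0}^{M-1}\frac{s}{s^2+\omega_j^2},\qquad\Theta:=\frac{1-Z}{1+Z}.
\]
Realizing the terms one by one gives $Z(s)=\frac12b_1^\T(sI-\Omega)^{-1}b_1$, where $\Omega\in\R^{r\times r}$ is skew-symmetric and $(\Omega,b_1)$ is controllable. The matrix $A_1:=\Omega-\frac12b_1b_1^\T$ satisfies
\begin{equation}\label{eq:A1}
 A_1+A_1^\T+b_1b_1^\T=0,\qquad b_1^\T(sI-A_1)^{-1}b_1=1-\Theta(s).
\end{equation}
It is asymptotically stable by controllability, and $|\Theta(\ii\omega)|=1$.

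Let $1\le\omega\le R:=M/2$. We compare
\[
 \frac\pi\ii Z(\ii\omega)=-\frac{\pi\iota}\omega+\sum_{j=0}^{M-1}\Big(\frac1{\omega_j-\omega}-\frac1{\omega_j+\omega}\Big)
\]
with the partial fraction expansion
\[
 \pi\cot\pi\big(\tfrac18-\omega\big)=\sum_{j=0}^\infty\Big(\frac1{\omega_j-\omega}-\frac1{\omega_j+\frac34+\omega}\Big).
\]
Extending the first sum to infinity changes it by $O(\omega/M)$. Inserting the offset $\frac34$ then changes it by at most $1/\omega$. The map $x\mapsto(1-\ii x)/(1+\ii x)$ has Lipschitz constant $2$ on $\R$ and sends $\cot\varphi$ to $-\e^{2\ii\varphi}$. Hence, using continuity at the poles of $Z$,
\begin{equation}\label{eq:phase}
 \Theta(\ii\omega)^2\,\e^{4\pi\ii\omega}=\ii+O(1/\omega+\omega/M),\qquad1\le\omega\le R.
\end{equation}

\emph{Step 2: Its time response.} Let $e_\alpha$ be the inverse Laplace transform of $\Theta(s)^2/(s+\alpha)$. The Fej\'er kernel $F_R(t)=(1-\cos Rt)/(\pi Rt^2)$ is a probability density with Fourier transform $\max\{0,1-|\omega|/R\}$. Plancherel's theorem and~\eqref{eq:phase} give
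\[
 \int_0^\infty F_R(4\pi-t)e_1(t)\dd t
 =\frac1\pi\operatorname{Re}\int_0^R\Big(1-\frac\omega R\Big)\frac{\Theta(\ii\omega)^2\e^{4\pi\ii\omega}}{1+\ii\omega}\dd\omega
 =\frac1\pi\ln R+O(1).
\]
Moreover, $e_0(t)-e_1(t)=\int_0^te_1(\xi)\dd\xi$ has modulus at most $\sqrt t\,\|e_1\|_{\LL_2}=\sqrt{t/2}$. Since $\int_0^\infty F_R(4\pi-t)\sqrt t\dd t=O(1)$ for $R\ge1$, the average of $e_0$ against the same kernel is also $\frac1\pi\ln R+O(1)$. Consequently,
\begin{equation}\label{eq:peak}
 \sup_{t>0}|e_\alpha(t)|\ge\tfrac1\pi\ln r-O(1),\qquad\alpha\in\{0,1\}.
\end{equation}

\emph{Step 3: Realization as a BT error.} We prescribe the Gramians, as in Ober's parametrization~\cite{Obe87}. For $a>0$ and $0<\sigma<1$ let $b_2:=\sqrt{2a\sigma}$ and
\[
 A:=\begin{bmatrix}A_1&-\frac{b_2}{1+\sigma}b_1\\[2pt]-\frac{b_2}{1+\sigma}b_1^\T&-a\end{bmatrix},\qquad
 b:=\begin{bmatrix}b_1\\b_2\end{bmatrix},\qquad C:=b^\T .
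\]
For fixed $a$ and small $\sigma$, the matrix $A$ is asymptotically stable. By~\eqref{eq:A1}, the matrix $\operatorname{diag}(I_r,\sigma)$ solves both Lyapunov equations of $[A,b,C]$. Thus BT returns $[A_1,b_1,b_1^\T]$, and the truncated value is $\sigma$. By the Schur complement formula, the error $E$ satisfies
\[
 \frac{E(s)}\sigma=\frac{2a\,(\Theta(s)+\sigma)^2}{(1+\sigma)^2(s+a)-2a\sigma(1-\Theta(s))}.
\]
For $\sigma\le\frac18$ and imaginary $s$, the denominator has modulus at least $|s+a|/2$. So $E/\sigma\to2a\Theta^2/(s+a)$ in $\HH_2$ as $\sigma\to0$, by dominated convergence. At each $t>0$, the response of $E/\sigma$ to the input $\e^{-\alpha t}$ therefore tends to $2(a\e^{-a\cdot}*e_\alpha)(t)$. This in turn tends to $2e_\alpha(t)$ as $a\to\infty$. By~\eqref{eq:peak} we can choose $t$, then $a$, and then $\sigma$ such that the response has modulus at least $\frac2\pi\ln r-O(1)$.

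If necessary, an arbitrarily small rescaling of time makes $A+\alpha I$ invertible while preserving this estimate. With $B:=0$ and $X_0:=\gamma(A+\alpha I)^{-1}b$, the input matrix of $G_{\alpha,\gamma}$ is $\begin{bmatrix}0&b\end{bmatrix}$, and the claim follows.
\end{proof}

For $\alpha=0$, the proof gives the same lower bound for the step response error of standard BT.

\section{Proposed Method}
We now construct ROMs that avoid the logarithm. The pointwise error will be estimated by $\int_0^\infty\|\Phi(\ii\omega)\|_2\dd\omega/\omega$, where $\Phi$ is a symbol of the error. The measure $\mathrm{d}\omega/\omega$ gives the same mass to every octave. For the all-pass error symbol of scalar Hankel norm approximation, this integral is infinite. We will make it finite by concentrating the error on $O(d)$ octaves when $d$ states are removed.

\subsection{Choice of the Weight}
Let $f$ be a scalar function that is bounded and analytic in the open right half-plane and real on the positive axis. Let $T_f$ be the operator on $\LL_2(0,\infty)$ that multiplies Laplace transforms by $f$. If $b_j$ are the columns of $B$ and $\hat v_j$ are the Laplace transforms of the components of $v$, then $\int_0^\infty\e^{A\xi}Bv(\xi)\dd\xi=\sum_j\hat v_j(-A)b_j$. Applying this to a stable system and to its transpose, we obtain
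\begin{equation}\label{eq:intertwine}
 H_{[A,B,C]}T_f=H_{[A,f(-A)B,C]}=T_f^*H_{[A,B,C]} .
\end{equation}

The next lemma selects the octaves. Its proof uses a Littlewood--Paley decomposition. The case $d=1$ is in the spirit of Bonsall's theorem that the norm of a Hankel operator can be tested on reproducing kernels~\cite{Bon84}.

\begin{lem}\label{lem:weight}
Let $K$ be the Hankel operator of a stable system with state matrix $A$. Assume that $\|K\|\le1$ and $\sigma_d(K)\ge1/\sqrt2$ for some $d\ge1$. Then there is a real, stable, scalar rational function $f$ of degree at most $6d$ such that $f(0)=f(\infty)=0$, the matrix $f(-A)$ is invertible, and
\begin{equation}\label{eq:weight}
 \|f\|_\infty\le1,\qquad\int_0^\infty|f(\ii\omega)|\frac{\mathrm{d}\omega}\omega\le12d,\qquad\sigma_d(KT_f)\ge\frac1{13}.
\end{equation}
\end{lem}
\begin{proof}
For $x\in\R$ consider the band-pass filter
\[
 g_x(s):=\frac{2\e^xs}{(s+\e^x)^2},\qquad|g_x(\ii\omega)|=\sech(x-\ln|\omega|).
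\]
Its square root $\sqrt{2\e^xs}/(s+\e^x)$ is bounded and analytic in the right half-plane. Recall that $\int_\R\sech=\pi$ and $\int_\R\sech^2=2$. With $\zeta:=\e^x/(s+\e^x)$ we have
\begin{equation}\label{eq:partition}
 \tfrac32g_x(s)^2=\frac{\partial}{\partial x}(3\zeta^2-2\zeta^3),\qquad\text{hence}\qquad\tfrac32\int_\R g_x(s)^2\dd x=1,
\end{equation}
with locally uniform convergence for $\operatorname{Re}s>0$.

The matrix $g_x(-A)$ is continuous in $x$ and tends to zero as $|x|\to\infty$. By~\eqref{eq:intertwine}, the set
\[
 \mathcal S:=\{x\in\R:\|KT_{g_x}\|\ge\tfrac1{10}\}
\]
is compact. Put $x_1:=\min\mathcal S$ and $x_{j+1}:=\min(\mathcal S\cap[x_j+12,\infty))$ as long as these sets are nonempty. Let $l$ be the number of points obtained.

\emph{Case 1: $l<d$.} The set $U:=\bigcup_{j\le l}[x_j,x_j+12)$ contains $\mathcal S$. By~\eqref{eq:partition}, the function $F:=\frac32\int_Ug_x^2\dd x$ is stable and rational of degree at most $6l$, and it vanishes at $0$ and $\infty$. Since $U$ has length $12l$,
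\[
 \|F\|_\infty\le3\tanh(6l)<3,\qquad\int_0^\infty|F(\ii\omega)|\frac{\mathrm{d}\omega}\omega\le36\,l<36\,d .
\]
From~\eqref{eq:intertwine} and~\eqref{eq:partition} we get
\[
 \big\langle(K-KT_F)v,w\big\rangle=\frac32\int_{\R\setminus U}\big\langle KT_{g_x}\,T_{\sqrt{g_x}}\,v,\;T_{\sqrt{g_x}}\,w\big\rangle\dd x .
\]
Plancherel's theorem gives $\int_\R\|T_{\sqrt{g_x}}v\|_{\LL_2}^2\dd x=\pi\|v\|_{\LL_2}^2$. Outside $U$ we have $\|KT_{g_x}\|<\frac1{10}$, so the Cauchy--Schwarz inequality yields $\|K-KT_F\|\le3\pi/20$. Therefore
\[
 \sigma_d(KT_{F/3})\ge\frac13\Big(\frac1{\sqrt2}-\frac{3\pi}{20}\Big)>0.078>\frac1{13}.
\]
Thus $F/3$ satisfies all three inequalities in~\eqref{eq:weight} strictly. As $g_0$ has no zeros in the open right half-plane, $f:=F/3+\varepsilon g_0$ has all required properties for sufficiently small $\varepsilon>0$.

\emph{Case 2: $l\ge d$.} Put $\alpha_j:=\e^{x_j}$ for $j=1,\dots,d$. By spectral factorization, there is a real polynomial $\chi$ of degree $d-1$, with all zeros in the open left half-plane, such that
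\[
 \varphi(s):=\frac{\chi(s)}{\prod_{j}(s+\alpha_j)}\quad\text{satisfies}\quad|\varphi(\ii\omega)|^2=\sum_{j=1}^d\frac{2\alpha_j}{\omega^2+\alpha_j^2}.
\]
Define $F(s):=s\varphi(s)^2$ and $a_j(s):=\sqrt{2\alpha_j}/\big((s+\alpha_j)\varphi(s)\big)$. These functions are stable and proper. On the imaginary axis they satisfy $|F|=\sum_j|g_{x_j}|$ and $\sum_j|a_j|^2=1$. In particular, $V:=\begin{bmatrix}T_{a_1}&\cdots&T_{a_d}\end{bmatrix}$ is a contraction. By~\eqref{eq:intertwine}, the $(j,k)$ block of $V^*KT_FV$ is $KT_{a_jFa_k}$, where
\[
 (a_jFa_k)(s)=\frac{2\sqrt{\alpha_j\alpha_k}\,s}{(s+\alpha_j)(s+\alpha_k)},\qquad
 \|a_jFa_k\|_\infty=\frac{2\sqrt{\alpha_j\alpha_k}}{\alpha_j+\alpha_k}\le2\e^{-6|j-k|}.
\]
The $d$ diagonal blocks are $KT_{g_{x_j}}$, and each has norm at least $\frac1{10}$. Since $\|K\|\le1$, the off-diagonal part has norm at most $4\sum_{k\ge1}\e^{-6k}<0.01$. Hence
\[
 \sigma_d(KT_F)\ge\sigma_d(V^*KT_FV)\ge0.09 .
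\]
The spacing of the $x_j$ also gives $\|F\|_\infty\le1+4\sum_{k\ge1}\e^{-6k}<1.01$, and we have $\int_0^\infty|F(\ii\omega)|\dd\omega/\omega=\pi d$. Finally, $F$ has degree at most $2d$, vanishes at $0$ and $\infty$, and has no zeros in the open right half-plane. So we can take $f:=F/1.01$.
\end{proof}

\subsection{Construction of the ROMs}
Lemma~\ref{lem:weight} concerns the largest singular values, whereas we want to remove the smallest ones. Inverting the Gramians exchanges the two.

\begin{lem}\label{lem:level}
Let $G$ be stable of McMillan degree $k+d$ with $k\ge0$ and $d\ge1$, and let $\sigma_{k+1}(G)\le\varepsilon$. Then there are a stable system $\hat G$ of order at most $k$ and a real symbol $\Phi$ of $G-\hat G$ such that $\Phi(0)=\Phi(\infty)=0$ and
\[
 \|\Phi\|_\infty\le13\varepsilon,\qquad
 \int_0^\infty\|\Phi(\ii\omega)\|_2\frac{\mathrm{d}\omega}\omega\le156\,d\varepsilon,\qquad
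 \|G-\hat G\|_\infty\le182\,d\varepsilon .
\]
\end{lem}
\begin{proof}
\emph{Step 1: An auxiliary system.} Let $[A,B,C]$ be a minimal realization of $G$ with controllability Gramian $P$ and observability Gramian $Q$. Put
\[
 Y:=\varepsilon^2Q^{-1},\qquad X:=(P+Y)^{-1}.
\]
From $A^\T Q+QA\le0$ we get $AY+YA^\T\le0$. The same inequality holds for $P+Y$, and so $A^\T X+XA\le0$. Thus $Y$ and $X$ are the controllability and observability Gramians of a system with state matrix $A$. Let $K$ be its Hankel operator. In balanced coordinates of $G$ one sees that the nonzero singular values of $K$ are $\varepsilon/\sqrt{\sigma_i(G)^2+\varepsilon^2}$ for $i=1,\dots,k+d$. So $\|K\|\le1$ and $\sigma_d(K)\ge1/\sqrt2$. Let $f$ be the function from Lemma~\ref{lem:weight}.

\emph{Step 2: Weighted approximation.} Put $W:=f(-A)$ and $\tilde G:=[A,W^{-1}B,C]$. This system is minimal, with Gramians $W^{-1}PW^{-\T}$ and $Q$. Let $\lambda_d$ denote the $d$-th largest eigenvalue. By~\eqref{eq:intertwine} and $X\le P^{-1}$,
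\[
 \frac1{13^2}\le\sigma_d(KT_f)^2=\lambda_d(WYW^\T X)
 \le\varepsilon^2\lambda_d\big(Q^{-1}W^\T P^{-1}W\big)=\frac{\varepsilon^2}{\sigma_{k+1}(\tilde G)^2}.
\]
So (H) provides a stable system $[A_k,B_k,C_k]$ of order at most $k$ and a symbol $\tilde\Phi$ of $\tilde G-[A_k,B_k,C_k]$ with $\|\tilde\Phi\|_\infty\le13\varepsilon$. Define
\[
 \hat G:=[A_k,f(-A_k)B_k,C_k],\qquad\Phi(s):=f(-s)\tilde\Phi(s).
\]
The function $(sI-A)^{-1}\big(f(-s)I-f(-A)\big)$ has no poles in the closed left half-plane, and the same holds with $A_k$ in place of $A$. Hence $\Phi$ is a symbol of $G-\hat G$. It vanishes at $0$ and $\infty$, and the first two estimates follow from~\eqref{eq:weight}.

\emph{Step 3: The $\HH_\infty$ error.} The function $\Delta:=\Phi-(G-\hat G)$ is antistable and strictly proper. By (H), its entries have a common denominator of degree at most $6d+(d-1)$. For complex unit vectors $v,w$, the scalar function $w^*\Delta(-s)v$ is therefore stable of degree at most $7d-1$. It has the symbol $w^*\Phi(-s)v$, so its Hankel singular values are at most $13\varepsilon$. The case $r=0$ of~\eqref{eq:BT} gives $\|\Delta\|_\infty\le2(7d-1)\cdot13\varepsilon$. Thus $\|G-\hat G\|_\infty\le\|\Phi\|_\infty+\|\Delta\|_\infty\le182\,d\varepsilon$.
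\end{proof}

To replace $d\varepsilon$ by the sum of the truncated values, we remove the states in groups of comparable singular values, starting with the smallest.

\begin{theorem}\label{thm:local}
Let $G$ be stable with Hankel singular values $\sigma_i$, and let $r\ge0$. Then there are a stable system $G_r$ of order at most $r$ and a real symbol $\Phi$ of $G-G_r$ with $\Phi(0)=\Phi(\infty)=0$ such that
\begin{gather}
 \frac1\pi\int_0^\infty\|\Phi(\ii\omega)\|_2\frac{\mathrm{d}\omega}\omega\le2700\sum_{i>r}\sigma_i,\qquad
 \frac1\pi\int_0^\infty\|\Phi(\ii\omega)\|_2^2\frac{\mathrm{d}\omega}\omega\le2000^2\sum_{i>r}\sigma_i^2,\label{eq:local}\\
 \|\Phi\|_\infty\le27\sigma_{r+1},\qquad\|G-G_r\|_\infty\le10^4\sum_{i>r}\sigma_i.\label{eq:Hinf}
\end{gather}
\end{theorem}
\begin{proof}
We may assume $\sigma_{r+1}>0$. For $j\ge0$ put
\[
 \varepsilon_j:=27^{-j}\sigma_{r+1},\qquad n_j:=r+\#\{i>r:\sigma_i>\varepsilon_j\},\qquad d_j:=n_{j+1}-n_j .
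\]
Then $n_0=r$ and $\sigma_{n_j+1}\le\varepsilon_j$. Since $d_j$ counts the truncated values in $(\varepsilon_j/27,\varepsilon_j]$,
\begin{equation}\label{eq:levels}
 \sum_jd_j\varepsilon_j\le27\sum_{i>r}\sigma_i,\qquad\sum_jd_j\varepsilon_j^2\le27^2\sum_{i>r}\sigma_i^2 .
\end{equation}
Choose $L$ such that $n_L$ is the McMillan degree of $G$, and set $G^{(L)}:=G$. For $j=L-1,\dots,0$ we construct stable systems $G^{(j)}$ of McMillan degree at most $n_j$ with $\|H_{G-G^{(j)}}\|\le27\varepsilon_j$.

Given $G^{(j+1)}$, we have $\|H_{G-G^{(j+1)}}\|\le\varepsilon_j$ and thus $\sigma_{n_j+1}(G^{(j+1)})\le2\varepsilon_j$. If the degree of $G^{(j+1)}$ is at most $n_j$, we keep this system and set $\Phi_j:=0$. Otherwise we apply Lemma~\ref{lem:level} with $k=n_j$, $d\le d_j$, and $\varepsilon=2\varepsilon_j$. In both cases we get $G^{(j)}$ and a symbol $\Phi_j$ of $G^{(j+1)}-G^{(j)}$ such that, with $w_j(\omega):=\|\Phi_j(\ii\omega)\|_2$,
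\[
 w_j\le26\varepsilon_j,\qquad\int_0^\infty w_j\frac{\mathrm{d}\omega}\omega\le312\,d_j\varepsilon_j,\qquad
 \|G^{(j+1)}-G^{(j)}\|_\infty\le364\,d_j\varepsilon_j .
\]
In particular, $\|H_{G-G^{(j)}}\|\le\varepsilon_j+26\varepsilon_j$, which completes the induction.

Let $G_r$ be a minimal realization of $G^{(0)}$ and $\Phi:=\sum_j\Phi_j$. Since $\sum_{l\ge j}w_l\le27\varepsilon_j$, we have $\|\Phi\|_\infty\le27\sigma_{r+1}$ and
\[
 \|\Phi(\ii\omega)\|_2^2\le2\sum_jw_j\sum_{l\ge j}w_l\le54\sum_j\varepsilon_jw_j .
\]
The other claims follow from~\eqref{eq:levels}, because $312\cdot27<2700\pi$, $54\cdot312\cdot27^2<2000^2\pi$, and $364\cdot27<10^4$.
\end{proof}

\subsection{Removing the Logarithm}
Let $E=G-G_r=[A_E,B_E,C_E]$ be the error system in Theorem~\ref{thm:local}, realized with a block-diagonal $A_E$. For $\vartheta\in\{\frac12,1\}$ and $t\ge0$ we have
\begin{equation}\label{eq:inversion}
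 C_E\e^{A_Et}(-A_E)^{-\vartheta}B_E=\frac1{2\pi}\int_\R\Phi(\ii\omega)(-\ii\omega)^{-\vartheta}\e^{\ii\omega t}\dd\omega .
\end{equation}
Indeed, in the closed left half-plane the function $\Phi(s)(-s)^{-\vartheta}\e^{st}$ is bounded near $0$ and of order $O(|s|^{-1-\vartheta})$ near infinity. So we may close the contour to the left, where $\Phi$ has the same principal parts as $E$. Cauchy's formula for matrix functions then gives~\eqref{eq:inversion}. Note also that $\|\Phi(\ii\omega)\|_2$ is even in $\omega$, as $\Phi$ is real.

\begin{theorem}\label{thm:nolog}
Let~\eqref{eq:LTI} be asymptotically stable, $\alpha\ge0$, $\gamma>0$, and $0\le r<n$. Then there is a stable ROM~\eqref{eq:ROM} of order at most $r$ that satisfies~\eqref{eq:point} with $5400$ in place of $\kappa_r$, for all $z_0$ and all $u$ of bounded variation. If $\alpha>0$ and $\gamma=\beta\sqrt{2\alpha}$, the same ROM satisfies~\eqref{eq:SV} with $10^4$ in place of $2$, for all $z_0$ and all $u\in\LL_2$.
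\end{theorem}
\begin{proof}
Apply Theorem~\ref{thm:local} to $G_{\alpha,\gamma}$. For $\vartheta=1$, the left-hand side of~\eqref{eq:inversion} is $\Psi(t):=\int_t^\infty h_E(\xi)\dd\xi$. By~\eqref{eq:local} we have $\|\Psi(t)\|_2\le2700\sum_{i>r}\eta_i$ for all $t\ge0$. Integration by parts yields
\[
 S_a(t)=-\Psi(t)+\e^{-at}\Psi(0)+\int_0^ta\e^{-a\xi}\Psi(t-\xi)\dd\xi .
\]
So $\|S_a(t)\|_2\le2\sup_{\xi\ge0}\|\Psi(\xi)\|_2$ for all $a\ge0$, and~\eqref{eq:superpos} proves the first claim. The second one follows from~\eqref{eq:Hinf} and $\|\tilde u\|_{\LL_2}\le\|u\|_{\LL_2}+\beta\|z_0\|_2$.
\end{proof}

\begin{remark}
The difficulty in Theorem~\ref{thm:nolog} is to keep the order $r$. At order $2r$, the error of an ordinary Hankel norm approximation satisfies $\sum_i\sigma_i(E)\le4r\eta_{2r+1}+\sum_{i>2r}\eta_i\le4\sum_{i>r}\eta_i$. A bound without logarithm then follows from the $\LL_1$ estimate for scalar impulse responses in~\cite{GCP88}.
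\end{remark}

\subsection{Removing the Parameter $\alpha$}
In \textbf{jShiftBT}, the initial value enters through the weight $|\ii\omega+\alpha|/\sqrt{2\alpha}$. At a given frequency $\omega\ne0$, this weight is smallest for $\alpha=|\omega|$, where it equals $|\omega|^{1/2}$. So the system $G_*$ in~\eqref{eq:half} corresponds to choosing the best $\alpha$ at all frequencies at once. The proof of~\eqref{eq:SV} breaks down for this weight, because $|\omega|^{-1/2}$ is not square integrable. Theorem~\ref{thm:local} supplies the missing integrability.

\begin{theorem}\label{thm:free}
Let~\eqref{eq:LTI} be asymptotically stable, $\beta>0$, and $0\le r<n$. Then there is a stable ROM
\begin{equation}\label{eq:plain}
 \dot x_r(t)=A_rx_r(t)+B_ru(t),\quad x_r(0)=X_{0,r}z_0,\qquad y_r(t)=C_rx_r(t)+Du(t)
\end{equation}
of order at most $r$ that satisfies~\eqref{eq:free} with $c_1=10^4$ and $c_2=2000$, for all $z_0$ and all $u\in\LL_2$.
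\end{theorem}
\begin{proof}
Theorem~\ref{thm:local}, applied to $G_*$, gives a system $\left[A_r,\begin{bmatrix}B_r&B_{0,r}\end{bmatrix},C_r\right]$. Put $X_{0,r}:=\beta(-A_r)^{-1/2}B_{0,r}$. The error due to $u$ is bounded by~\eqref{eq:Hinf}. The error due to $z_0$ is
\[
 C\e^{At}X_0z_0-C_r\e^{A_rt}X_{0,r}z_0=C_E\e^{A_Et}(-A_E)^{-1/2}B_E\begin{bmatrix}0\\ \beta z_0\end{bmatrix}.
\]
By~\eqref{eq:inversion} with $\vartheta=\frac12$ and Plancherel's theorem, its squared $\LL_2$-norm is at most
\[
 \beta^2\|z_0\|_2^2\cdot\frac1\pi\int_0^\infty\|\Phi(\ii\omega)\|_2^2\frac{\mathrm{d}\omega}\omega .
\]
Now use~\eqref{eq:local}.
\end{proof}

\section{Evaluation of the Energy Bound}
We assess~\eqref{eq:free} analytically, first against \textbf{jShiftBT} and then against the best possible ROM.

\subsection{Comparison with the Optimized Shift}
\begin{lem}\label{lem:compare}
For all $\alpha,\beta>0$ and $\gamma=\beta\sqrt{2\alpha}$ we have $\mu_{i+q}\le\eta_i$ for all $i\ge1$.
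\end{lem}
\begin{proof}
Let $\hat P$, $P_\pm$, and $P_*$ be the controllability Gramians for the state matrix $A$ and the input matrices $X_0$, $(\alpha I\pm A)X_0/\sqrt{2\alpha}$, and $(-A)^{1/2}X_0$, respectively. Then $P_\pm=\frac1{2\alpha}(\alpha I\pm A)\hat P(\alpha I\pm A)^\T$, and so
\[
 P_--P_+=-(A\hat P+\hat PA^\T)=X_0X_0^\T .
\]
Moreover, $(-A)^{1/2}=f(-A)(\alpha I-A)/\sqrt{2\alpha}$ with $f(s)=\sqrt{2\alpha s}/(s+\alpha)$. Hence the controllability operator belonging to $P_*$ is the one belonging to $P_-$, composed with the contraction $T_f$. This gives $P_*\le P_-=P_++X_0X_0^\T$. So the controllability Gramian of $G_*$ is at most that of $G_{\alpha,\gamma}$ plus a matrix of rank at most $q$. The observability Gramians agree, and Weyl's inequality proves the claim.
\end{proof}

Thus the bound~\eqref{eq:free} at order $r+q$ is at most a fixed multiple of the bound~\eqref{eq:SV} at order $r$, even if $\alpha$ is optimized globally. The $q$ additional states are as many as are needed to generate the signal $\e^{-\alpha t}z_0$ in~\eqref{eq:ROM}. There is no such estimate in the opposite direction.

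\begin{example}
Let $B=0$, $\beta=1$, $n=r+2$, and $a_j=\Lambda^j$ with $\Lambda>1$. Take $A=-\operatorname{diag}(a_1,\dots,a_n)$ and $X_0=C^\T=(a_1^{1/4},\dots,a_n^{1/4})^\T$. The Hankel operators of $G_*$ and $G_{\alpha,\sqrt{2\alpha}}$, restricted to the last input, have the form $\sum_j\rho_j\langle\cdot,\varphi_j\rangle\varphi_j$ with $\varphi_j(t)=\sqrt{2a_j}\,\e^{-a_jt}$ and
\[
 \rho_j=\frac12\qquad\text{and}\qquad\rho_j=\frac{\alpha-a_j}{\sqrt{8\alpha a_j}},
\]
respectively. In the second case $|\rho_j|\ge(\Lambda^{1/4}-\Lambda^{-1/4})/\sqrt8$ for all but at most one $j$, whatever $\alpha$ is. As $\Lambda\to\infty$, the Gram matrix of the $\varphi_j$ tends to the identity. Hence $\mu_i\to\frac12$ for all $i\le n$, while $\inf_{\alpha>0}\eta_{r+1}\to\infty$.
\end{example}

\subsection{Comparison with the Best Possible Error}
For the free response of a scalar state-space symmetric system, the values $\mu_i$ determine the optimal error at every order up to absolute constants.

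\begin{theorem}\label{thm:twosided}
Let $A=A^\T<0$, $p=q=1$, $C=X_0^\T$, $B=0$, and $\beta=z_0=1$. For $0\le r<n$, let $\mathcal E_r$ be the infimum of $\|y-y_r\|_{\LL_2}$ for $u=0$ over all stable ROMs~\eqref{eq:plain} of order at most $r$. Then
\[
 \sqrt2\,(\mu_{r+1}^2+\dots+\mu_n^2)^{1/2}\le\mathcal E_r\le2000\,(\mu_{r+1}^2+\dots+\mu_n^2)^{1/2}.
\]
\end{theorem}
\begin{proof}
The upper bound is Theorem~\ref{thm:free}. For the lower bound, write $y(t)=\sum_j\nu_j\e^{-a_jt}$ with $a_j>0$ and $\nu_j\ge0$. The Hankel operator $H$ of $[A,(-A)^{1/2}X_0,C]$ belongs to the impulse response $\sum_j\nu_j\sqrt{a_j}\,\e^{-a_jt}$. It is positive semidefinite with eigenvalues $\mu_i$.

Given a ROM, let $\Theta(s):=\det(sI+A_r)/\det(sI-A_r)$. Then $T_\Theta$ is an isometry whose range has codimension at most $r$, and $\Theta(-A_r)=0$ by the Cayley--Hamilton theorem. As in~\eqref{eq:intertwine}, $T_\Theta^*$ maps $C\e^{A\cdot}x$ to $C\e^{A\cdot}\Theta(-A)x$, and likewise for the ROM. Hence
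\[
 (T_\Theta^*)^2(y-y_r)=\sum_j\rho_j\e^{-a_j\cdot}\qquad\text{with}\quad\rho_j:=\nu_j\Theta(a_j)^2\ge0 .
\]
By~\eqref{eq:intertwine}, $T_\Theta^*HT_\Theta$ is the Hankel operator of $h(t)=\sum_j\rho_j\sqrt{a_j}\,\e^{-a_jt}$. Its squared Hilbert--Schmidt norm is $\int_0^\infty t\,h(t)^2\dd t$. Therefore
\[
 \|y-y_r\|_{\LL_2}^2\ge\sum_{j,k}\frac{\rho_j\rho_k}{a_j+a_k}
 \ge2\sum_{j,k}\frac{\rho_j\rho_k\sqrt{a_ja_k}}{(a_j+a_k)^2}=2\sum_i\sigma_i(T_\Theta^*HT_\Theta)^2 .
\]
Cauchy's interlacing theorem gives $\sigma_i(T_\Theta^*HT_\Theta)\ge\mu_{i+r}$, which proves the claim.
\end{proof}

\section{Concluding Remarks}
For asymptotically stable systems and inputs of bounded variation, the Hankel singular values that \textbf{TrlBT} and \textbf{jShiftBT} already compute also bound the error at every instant. Under the gap condition, the worst-case factor is $\frac2\pi\ln r+O(1)$, and the bound~\eqref{eq:point} needs no further computation. A frequency-localized Hankel norm approximation removes the logarithm without raising the order, and it gives an energy bound that does not involve $\alpha$. We have not optimized the constants of this construction or tested it numerically. For practical orders, Theorem~\ref{thm:upper} is therefore the stronger pointwise guarantee. Finding the best constants in Theorems~\ref{thm:nolog} and~\ref{thm:free} remains open.

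\end{document}
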